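# THE WORST-CASE ERROR OF TUPLE-ASSIGNMENT BOUNDS FOR QUADRATIC ASSIGNMENT PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A quadratic assignment problem with $n$ plants can be bounded from below by solving a linear assignment problem between pairs of plants and pairs of locations. Pierce and Crowston based tree-search algorithms on this bound and suggested replacing pairs by triplets. The same construction works with $k$-tuples and is exact when $k=n$.

This paper determines how much larger tuples can gain. Let pair costs lie in $[0,1]$, and measure a solution by its mean cost per pair. For all sufficiently large $n$ and all $2\le k\le n/2$, the worst-case error of the bound is $\min\{1,(\ln^2 n/k)^{1/4}\}$, up to absolute constant factors. This order is attained even when flows and distances are 0 or 1. For general pair costs we also find the order of the error when $k>n/2$, except that a factor $\sqrt{\ln n}$ is left open when $n^{2/3}<n-k<n^{0.7}$.

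## I. INTRODUCTION

The quadratic assignment problem asks for the cheapest placement of $n$ plants at $n$ locations when costs are incurred by pairs of placements. Call the placement $\omega=(i,j)$ of plant $i$ at location $j$ a *move*. A *$k$-assignment* is a set of $k$ moves with distinct plants and distinct locations. It is *complete* if $k=n$. Given pair costs $s(\omega,\omega')=s(\omega',\omega)$, the value of a $k$-assignment $\varphi$ is

$$Z(\varphi)=\binom k2^{-1}\sum_{\{\omega,\omega'\}\subseteq\varphi}s(\omega,\omega').\tag{1}$$

The problem is to find the least value $Z^*$ of a complete assignment. In the symmetric Koopmans–Beckmann case there are symmetric flows $f$, symmetric distances $\delta$, and linear costs $c$, and

$$s((i,j),(i',j'))=f(i,i')\,\delta(j,j')+\frac{c(i,j)+c(i',j')}{n-1}.\tag{2}$$

Land [11] and Gavett and Plyter [8] bounded $Z^*$ by assigning pairs of plants to pairs of locations, ignoring conflicts between different pairs. Pierce and Crowston [13] extended this to nonsymmetric costs by giving each entry its cheaper orientation, and based their pair-exclusion algorithms on it. They left open how close the linear optimum tends to be to the quadratic one. In a footnote on side constraints they proposed the same construction for triplets.

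For general $k$, form a matrix whose rows are the $k$-sets $I$ of plants and whose columns are the $k$-sets $J$ of locations. Its entry is the least value of a $k$-assignment from $I$ to $J$. The *$k$-tuple bound* $B_k$ is the optimal value of this linear assignment problem, divided by $\binom nk$.

The same bounds arise in the comparison of metric measure spaces. The case $k=2$ corresponds to Mémoli's second lower bound [12], and Xu and Wu [14] study the version with $k$ independent sample points. They estimate its error by the transport distance between a measure and its empirical measure. For $n$ equally weighted points at mutual distances between 1 and 2, that estimate stays bounded away from zero for all $k\le n/2$.

Two other lines of work suggest that convergence might be fast. The Sherali–Adams hierarchy, which makes overlapping tuples agree, reaches any fixed accuracy at level $O(\log n)$ [15]. Also, the number of sampled variables known to estimate a dense optimization problem within $\varepsilon$ has recently fallen from order $\varepsilon^{-4}$ to $\varepsilon^{-2}$. This was shown for maximum cut by Bender and Krauthgamer [5], and for constraint problems of fixed arity and alphabet by Bei and Wu [4]. We show that for tuple assignment the exponent 4 cannot be lowered, and that it comes multiplied by $\ln^2 n$.

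For $2\le k\le n-1$ put

$$\kappa=\min(k,n-k),\qquad g(n,k)=\min\left\{\frac\kappa k,\ \frac{(\kappa\ln^2n)^{1/4}}{\sqrt k}\right\}.$$

When $k\le n/2$ this equals $\min\{1,(\ln^2n/k)^{1/4}\}$. Below, $c_0>0$ and $n_0$ are absolute constants.

**THEOREM 1:** If all pair costs lie in $[0,1]$, then $0\le Z^*-B_k\le 27\,g(n,k)$.

**THEOREM 2:** For $n\ge n_0$ and $2\le k\le n-1$ there is a problem of the form (2), with nonnegative flows and linear costs, metric distances, and pair costs in $[0,1]$, such that

$$Z^*-B_k\ge\begin{cases}c_0\,g(n,k)/\sqrt{\ln n}&\text{if }n^{2/3}<n-k<n^{0.7},\\ c_0\,g(n,k)&\text{otherwise.}\end{cases}$$

**THEOREM 3:** For $n\ge n_0$ and $2\le k\le n/2$ there is a problem of the form (2), with no linear costs and with all flows and distances in $\{0,1\}$, such that $Z^*-B_k\ge c_0\,g(n,k)$.

Thus the least tuple size that guarantees error $\varepsilon$ has order $\varepsilon^{-4}\ln^2n$, provided $\varepsilon$ lies between a large multiple of $(\ln^2n/n)^{1/4}$ and a small constant.

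Theorem 1, proved in Section II, combines known methods. The main contribution is the family of examples, constructed in Section III and analyzed in Sections IV and V. Section VI proves Theorem 3 and draws a consequence for tree search.

## II. TUPLE-ASSIGNMENT BOUNDS

Call a random $k$-assignment *balanced* if its plant set $I$ and its location set $J$ are each uniformly distributed over the $k$-sets. They may depend on each other in any way. Since every doubly stochastic matrix is a convex combination of permutation matrices,

$$B_k=\min\{\mathbb E\,Z(\varphi):\varphi\text{ is a balanced random }k\text{-assignment}\}.\tag{3}$$

Deleting a random move preserves balance and expected value, so $B_2\le B_3\le\dots\le B_n=Z^*$. By (3), adding a constant to all flows, all distances, or all linear costs leaves $Z^*-B_k$ unchanged.

We use Hoeffding's inequality [10] in the following form. Let $X$ be a sum of $r$ terms from an interval of length one, either independent or drawn without replacement from a finite population. Then $\mathbb E e^{t(X-\mathbb EX)}\le e^{rt^2/8}$ for all real $t$. Hence a deviation of $a$ in a given direction has probability at most $e^{-2a^2/r}$. Also, the maximum of $K$ such centered sums has expectation at most $\sqrt{(r/2)\ln K}$.

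Assume in this section that pair costs lie in $[0,1]$. Let $\mathbf S$ be the $n^2\times n^2$ matrix of pair costs, with zero entries for moves that share a plant or location. Put $Q(x)=\langle x,\mathbf Sx\rangle$. If $x_\varphi$ is the uniform distribution on the moves of a $k$-assignment, then $Q(x_\varphi)=(1-1/k)Z(\varphi)$. Let $\mathcal P$ be the convex hull of the vectors $x_\pi$ of complete assignments.

The next lemma uses the cycle-cutting method of Arora, Frieze and Kaplan [3].

**LEMMA 1:** $Z^*\le\min_{\mathcal P}Q+15/\sqrt n$.

**PROOF:** Let $Q_r$ be the minimum of $Q$ over averages of $r$ complete assignments. Take $2r$ assignments attaining $Q_{2r}$, arrange them in pairs $(\pi,\pi')$, and put $h=\lceil\sqrt{rn}\rceil$. By altering each $\pi'$ at no more than $2n/h$ plants, we can cut all cycles of $\pi^{-1}\pi'$ to length at most $h$. The average moves by at most $1/h$ in total variation, so $Q$ rises by at most $2/h$.

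Now merge each pair, following $\pi$ or $\pi'$ on each cycle according to an independent fair coin. A cycle of length $l$ adds to the average a randomly signed vector of $\ell_1$-norm at most $l/(rn)$. The expected rise in $Q$ is therefore at most $\sum l^2/(rn)^2\le h/(rn)$.

It follows that $Q_r\le Q_{2r}+4/\sqrt{rn}$. Sum over $r=1,2,4,\dots$, and use $Q_r\to\min_{\mathcal P}Q$ and $Z^*\le Q_1+1/n$. ∎

The following proof uses sparse approximation as in Althöfer [2], and a minimax step that appears for maximum cut in [5].

**PROOF OF THEOREM 1:** Some $k$-assignment has value at most $B_k$. Completing it arbitrarily gives $Z^*-B_k\le2(n-k)/n\le2\kappa/k$.

It remains to prove the bound $27\eta$, where $\eta^2=\sqrt\kappa\,(\ln n)/k$. We may assume $\eta<1$. Put $r=\lceil2\eta^{-2}\ln n\rceil\le3\eta^{-2}\ln n$. Call a distribution on moves *sparse* if it is an average of $r$ point masses. There are at most $n^{2r}$ sparse distributions. Sampling $r$ moves from any distribution $z$ shows that some sparse $z'$ has $\|\mathbf Sz-\mathbf Sz'\|_\infty\le\eta$.

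For each sparse $z'$, linear assignment duality gives potentials whose means $\bar\alpha,\bar\beta$ satisfy

$$\alpha(i)+\beta(j)\le(\mathbf Sz')(i,j),\qquad \bar\alpha+\bar\beta=\min_{y\in\mathcal P}\langle y,\mathbf Sz'\rangle.$$

By optimality, every row and column contains a tight constraint. Each potential therefore takes its values in an interval of length one.

Let $D(I)$ be the maximum over sparse $z'$ of $\bar\alpha-k^{-1}\sum_{i\in I}\alpha(i)$. Define $D'(J)$ likewise from $\beta$. Apply Hoeffding's inequality to a uniform $I$ or to its complement, whichever is smaller. This gives

$$\mathbb ED(I)\le\sqrt{\kappa r\ln n}\,/k\le2\eta,$$

and the same holds for $D'(J)$.

Let $x=x_\varphi$, where $\varphi$ assigns $I$ to $J$. For every distribution $z$, the potentials of its sparse approximation give

$$\min_{y\in\mathcal P}\langle y-x,\mathbf Sz\rangle\le2\eta+D(I)+D'(J).$$

By the minimax theorem, a single $y\in\mathcal P$ serves for all $z$. Taking $z=(x+y)/2$ gives

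$$Q(y)-Q(x)\le4\eta+2D(I)+2D'(J).$$

Average over an optimal $\varphi$ in (3) and apply Lemma 1. We obtain $Z^*-B_k\le12\eta+15/\sqrt n\le27\eta$. ∎

## III. A FAMILY OF PROBLEMS

We first describe the idea for $k\le n/2$. The problem contains $m$ *rings*, each consisting of two reservoirs joined by two one-way channels of length $L$. A random set of $k$ plants favors one reservoir of each ring by about $\sqrt{k/m}$ plants. Sending this surplus to the other reservoir preserves balance.

Each move along a channel pays a toll of order $1/L$. One channel per ring can be chosen to receive a refund of twice the toll. A complete assignment sends equal traffic through both channels and gains almost nothing. A tuple assignment uses only the chosen channel and gains about $\sqrt{m/k}$, as long as this is at most of order $1/L$.

The difficulty is to make $m\approx L^2\ln^2n$ choices independently with bounded pair costs. Here *leaders* record the choices and *relays* transmit them. A Hadamard matrix supplies the factor $L^2$, and each relay carries about $\ln n$ bits. The second logarithm comes from having a move name a whole row of choices, which is checked by a random parity. This last device is borrowed from Merlin–Arthur communication protocols [1, 7].

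**Parameters.** From now on $n$ is sufficiently large. Fix $\gamma=10^{-10}$ and $M=10^{11}$. Let $d\ge1$ be an integer, let $L\ge1$ be a power of two, and put $m=d^2L^2$. Assume

$$m\le\kappa,\qquad dL^2\le10^{-5}\frac{k}{\sqrt\kappa},\qquad 2^ddL\le\frac{2n\sqrt\kappa}k,\qquad 4^dL^2\le n^{0.9}.\tag{4}$$

We shall obtain an error of order

$$\varepsilon=dL\sqrt\kappa/k.$$

Define

$$p=\frac kn,\qquad p'=\frac{k-1}{n-1},\qquad R=\left\lfloor\frac n{28m}\right\rfloor,\qquad \lambda=\frac{2Rk(n-k)}{n(n-1)}.$$

Then $R\ge n/(56m)$ and $\kappa/(56m)\le\lambda\le\kappa/(14m)$. Thus $1000\sqrt\lambda/p$ lies between $133\,\varepsilon n/m$ and $268\,\varepsilon n/m$. By (4) it exceeds $2^{d+1}$. Round it up to a multiple $w$ of $2^{d+1}$, and put $W=dLw$. Using (4) again,

$$\lambda\ge\tfrac1{56},\qquad 1000\sqrt\lambda\le pw\le2000\sqrt\lambda,\qquad Lw\le R,\qquad mw\ge100\,\varepsilon n.\tag{5}$$

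Let $H$ be a Hadamard matrix of order $L^2$. For $a=(a_0,\dots,a_d)\in\{\pm1\}^{d+1}$ and $v\subseteq\{1,\dots,d\}$, put

$$\chi_a(v)=a_0\prod_{q\in v}a_q.$$

Inner products of functions of $v$ are taken by averaging over $v$. Each $\chi_a$ has norm one, and $\langle\chi_a,\chi_{a'}\rangle=0$ unless $a$ and $a'$ agree in positions $1,\dots,d$.

Let $\Theta$ be the set of midpoints of $M^2$ equal subintervals of $[-M,M]$. Let $\psi(x)$ be the mean of $|x-\theta|$ over $\theta\in\Theta$. For all real $x$,

$$M^2+x^2-\frac{1+x^4}{M^2}\ \le\ 2M\psi(x)\ \le\ M^2+x^2.\tag{6}$$

Indeed, for $\theta$ uniform on the whole interval, the middle expression would equal $M^2+x^2-(|x|-M)_+^2$, and $(|x|-M)_+^2\le x^4/M^2$. Passing to midpoints affects only the subinterval containing $x$. It lowers the expression by at most $1/M^2$.

**Classes.** Plants and locations are two copies of the same $n$ elements. These are divided into classes, some of which are collected into *groups* $(b,\rho)$, where $1\le b\le d$ and $1\le\rho\le L^2$.

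1. Each group has one class of $W$ *leaders*.
2. Each group has $d$ *rings*, numbered $q=1,\dots,d$. A ring consists of the classes
$$K^+,\ C_0^+,\dots,C_L^+,\ K^-,\ C_0^-,\dots,C_L^-$$
in cyclic order. The *reservoirs* $K^\pm$ have size $R$. The *cells* $C_l^\pm$ have size $w$.
3. There is one class of *relays* for each $(\tau,v,h,\theta)$, where $\tau\in\{0,1\}$, $v\subseteq\{1,\dots,d\}$, $1\le h\le L^2$ and $\theta\in\Theta$. These classes have a common size divisible by $2^d$. Their total size $N$ lies in $[n/4,n/2]$.
4. The remaining elements form one *idle* class $V_0$.

The last condition of (4) allows the choice of $N$. Leaders and rings occupy at most $7mR\le n/4$ elements, so $|V_0|\ge n/4$.

Each leader or cell element $i$ has a *tag* $\xi(i)\in\{\pm1\}^{d+1}$, indexed by $0,\dots,d$. Each relay has a tag in $\{\pm1\}^d$, indexed by $1,\dots,d$. Within any such class, all tags occur equally often. The *label* of a move $(i,j)$ between elements with tags of the same length is the coordinatewise product $\xi(i)\xi(j)$.

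**Moves.** Three kinds of move are *permitted*.

- A *stay* has its plant and location in the same class.
- A *transfer* goes from $K^\sigma$ to $C_0^\sigma$, or from $C_L^\sigma$ to $K^{-\sigma}$, within a ring.
- A *step* goes from $C_l^\sigma$ to $C_{l+1}^\sigma$ within a ring numbered $q$, and has a label $a$ with $a_q=\sigma$.

All other moves are *forbidden*.

**Costs.** A forbidden move has linear cost $2n$. A step has linear cost

$$t=\frac{N\gamma}{2ML}.$$

A stay with label $\eta$ in relay class $(\tau,v,h,\theta)$ has linear cost $WL\theta\sum_b\eta_b$. All other linear costs are zero. Since $WLd=mw\le n$, we have $|c|\le Mn$.

Let $i$ be a relay of class $(\tau,v,h,\theta)$, and let $i'$ be a leader or cell element of group $(b,\rho)$. Write $\Phi=\xi_b(i)\chi_{\xi(i')}(v)$. The flow and distance between them are as follows.

| Element $i'$ | $f(i,i')$ | $\delta(i,i')$ |
|---|---|---|
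| leader | $-H_{h\rho}\Phi$ | $\Phi$ |
| in $C_l^\pm$, $l\equiv\tau\pmod 2$ | $-2\gamma H_{h\rho}\Phi$ | $0$ |
| in $C_l^\pm$, $l\not\equiv\tau\pmod 2$ | $0$ | $\Phi$ |

All other flows and distances are zero. Signs and scale will be corrected at the end.

Among permitted moves, a nonzero product $f\delta$ arises in only two ways. A relay stay with label $\eta$ and a leader stay with label $a$ give $-\eta_bH_{h\rho}\chi_a(v)$. The same relay stay and a step with label $a$ give $2\gamma$ times this amount, provided the step leaves a cell of parity $\tau$.

Write $\widehat Z=\binom n2Z$. For a $k$-assignment,

$$\widehat Z=\frac1{pp'}\sum_{\text{pairs}}f\delta+\frac1p\sum_{\text{moves}}c.\tag{7}$$

In the next definition, the sums run over moves in group $(b,\rho)$, and $a$ denotes the label of the move:

$$y_{b\rho}^\tau=\frac1{p'W}\Bigg(\sum_{\text{leader stays}}\chi_a+2\gamma\sum_{\substack{\text{steps leaving}\\ \text{parity }\tau}}\chi_a\Bigg),\qquad x_b(\tau,v,h)=\frac1L\sum_\rho H_{h\rho}\,y_{b\rho}^\tau(v).\tag{8}$$

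The permitted moves, together with the pairs among them, contribute to $\widehat Z$ exactly

$$\frac1p\Bigg(t\cdot\#\{\text{steps}\}+WL\sum_{\text{relay stays}}\ \sum_b\eta_b\big(\theta-x_b(\tau,v,h)\big)\Bigg).\tag{9}$$

For complete assignments, (7)–(9) hold with $p$ and $p'$ replaced by 1.

## IV. THE COST OF COMPLETE ASSIGNMENTS

Put $U=NWLd/(2M)=Nmw/(2M)$.

**LEMMA 2:** Every complete assignment has $\widehat Z\ge-U(M^2+1+16\gamma^2)$.

**PROOF:** Suppose there are $e$ forbidden moves. Their linear costs total $2en$, and the products $f\delta$ involving them total at least $-en$.

In (9), each relay stay contributes at least $-WL\sum_b|x_b-\theta|$. This quantity is nonpositive, so we may also include it for relays that make forbidden moves. By (6),

$$\widehat Z\ge en+t\cdot\#\{\text{steps}\}-\frac{NWL}{2M}\sum_b\Big(M^2+\operatorname*{mean}_{\tau,v,h}x_b^2\Big).\tag{10}$$

Orthogonality of $H$ gives

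$$\operatorname*{mean}_{v,h}x_b^2=L^{-2}\sum_\rho\|y_{b\rho}^\tau\|^2.$$

Fix a group, and let $\alpha=W^{-1}\sum_{\text{leader stays}}\chi_a$. Then $\|\alpha\|\le1$. The group has at most $2W$ steps, so $\|y_{b\rho}^\tau-\alpha\|\le4\gamma$.

Consider ring $q$ of this group. Let $S_\sigma$ be its number of steps in channel $\sigma$. Let $P_\sigma W$ be the number of leader stays in the group whose label has $q$th coordinate $\sigma$. Then $P_++P_-\le1$, and each step in channel $\sigma$ satisfies $\langle\alpha,\chi_a\rangle\le P_\sigma$. The sum of these inner products over the ring is therefore at most

$$\max(S_+,S_-)=\tfrac12\big(S_++S_-+|S_+-S_-|\big).$$

Each step occurs in $y_{b\rho}^\tau$ for exactly one value of $\tau$. Expanding the square gives

$$\operatorname*{mean}_\tau\|y_{b\rho}^\tau\|^2\le1+16\gamma^2+\frac\gamma W\sum_{\text{rings of the group}}\big(S_++S_-+|S_+-S_-|\big).$$

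Substitute this in (10). The terms $S_++S_-$ cancel the tolls exactly, leaving

$$\widehat Z\ge-U(M^2+1+16\gamma^2)+en-t\sum_{\text{all rings}}|S_+-S_-|.$$

In a complete assignment, as many moves enter each class as leave it. Within a ring, the numbers of permitted moves across any two boundaries between consecutive classes therefore differ by at most the number of ends of forbidden moves in that ring. Hence $\sum|S_+-S_-|\le2Le$. Since $2Lt\le n$, the lemma follows. ∎

## V. THE COST OF TUPLE ASSIGNMENTS

Draw a uniform $k$-set $I$ of plants. The *count* of a set is its number of elements in $I$. For each ring, let $\Delta$ be the count of $K^+$ minus the count of $K^-$.

Call the ring *active* if $|\Delta|\le\frac34pw$ and each of the following sets has at least three quarters of its expected count:

- every cell of the ring;
- the leader class of its group;
- the set of all relays.

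Put $F=|\Delta|$ for an active ring and $F=0$ otherwise. The number $\zeta=\mathbb EF/(pw)$ is the same for all rings.

**LEMMA 3:** $\zeta\ge10^{-7}$.

**PROOF:** Pair the elements of $K^+$ with those of $K^-$. Let $Y$ be the number of pairs with exactly one element in $I$. Then $\mathbb EY=\lambda$ and

$$\mathbb E\,Y(Y-1)\le\lambda^2\frac{n(n-1)}{(n-2)(n-3)}\le2\lambda^2.$$

Given $Y$, the variable $\Delta$ is a sum of $Y$ independent fair signs. Thus $\mathbb E\Delta^2=\lambda$ and $\mathbb E\Delta^4\le3(\lambda+2\lambda^2)\le174\lambda^2$. The Paley–Zygmund inequality gives

$$\Pr\big(|\Delta|\ge\sqrt\lambda/2\big)\ge\frac9{16\cdot174}>\frac1{310}.$$

Activity involves $2L+4\le6L$ sets, each of size at least $w$. By Chebyshev's inequality, each falls short with probability at most $16wp(1-p)/(pw)^2$. Also, $|\Delta|>\frac34pw$ has probability at most $2\lambda/(pw)^2$.

Since $Lwp(1-p)\le\lambda/2$, the ring is inactive with probability at most $50\lambda/(pw)^2\le5\cdot10^{-5}$. Hence $F\ge\sqrt\lambda/2$ with probability at least $1/400$. The result follows from (5). ∎

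**LEMMA 4:** There is a balanced random $k$-assignment with

$$\mathbb E\widehat Z\le-U\Big(M^2+1+\frac{\gamma\zeta}8-\frac{100}{M^2}\Big).$$

**PROOF:** *Choice of labels.* First reveal only the class counts of $I$. For each ring, let $\sigma=+1$ if $\Delta\ge0$ and $\sigma=-1$ otherwise. We shall send $F$ plants forward from each of $K^\sigma,C_0^\sigma,\dots,C_L^\sigma$. All other plants will stay.

Give each group a label $a$, where $a_q$ is the sign $\sigma$ of its $q$th ring and $a_0$ is an independent fair coin. Every leader stay and every step in the group will use this label. The functions $x_b$ in (8) are now determined. Give relay class $(\tau,v,h,\theta)$ a label $\eta$ such that $\eta_b(\theta-x_b)=-|\theta-x_b|$ for every $b$.

*Balance.* The class counts of the location set $J$ will be those of $I$, with the two reservoir counts exchanged in each active ring. Such exchanges do not affect the activity of any ring. They therefore define a probability-preserving involution on count vectors. It suffices to make the parts of $J$ in different classes independent and uniform, given the counts and coins. The parts of $I$ already have this property.

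On each leader or relay class, use a fixed permutation that multiplies all tags by the prescribed label. On the idle class, use the identity.

In each cell $C_l^\sigma$ with $l<L$, choose $F$ of the plants of $I$ uniformly. Send them through a fixed bijection onto $C_{l+1}^\sigma$ that multiplies tags by $a$. Their image is a uniform $F$-subset of that cell. Then add uniformly chosen unused locations to every ring class until it has its prescribed count.

Each part of $J$ is now uniform. Different parts depend on different parts of $I$ and on independent choices, so they are independent. The remaining plants and locations have exactly the counts needed to match them by stays and transfers. The resulting assignment is balanced and uses only permitted moves.

*Cost.* Let $N_I$ be the total count of the relays. The functions $x_b$ depend only on the coins and the counts of the non-relay classes. These data determine $N_I$, and given them, any specified relay lies in $I$ with probability $N_I/N$. For a function $X$ of these data, put

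$$\mathbb E'X=\frac{\mathbb E(XN_I)}{pN}.$$

This is the expectation of $X$ conditional on a specified relay lying in $I$. The expected contribution of the tolls is $tmL\,\mathbb EF/p=U\gamma\zeta$. Thus (9) gives

$$\mathbb E\widehat Z=U\gamma\zeta-NWL\sum_b\operatorname*{mean}_{\tau,v,h}\mathbb E'\psi(x_b).\tag{11}$$

Fix $b$. In group $(b,\rho)$, let $\ell_\rho$ be the leader count, let $S_\rho^\tau$ be the number of steps leaving parity $\tau$, and put $S_\rho=S_\rho^0+S_\rho^1$. By (8),

$$x_b(\tau,v,h)=\frac1L\sum_\rho\pm u_\rho^\tau,\qquad u_\rho^\tau=\frac{\ell_\rho+2\gamma S_\rho^\tau}{p'W}.$$

For fixed $\tau,v,h$ and fixed counts, the coins $a_0$ make these signs independent and fair. Therefore

$$\mathbb E'x_b^2=\operatorname*{mean}_\rho\mathbb E'(u_\rho^\tau)^2,\qquad \mathbb E'x_b^4\le3\operatorname*{mean}_\rho\mathbb E'(u_\rho^\tau)^4.$$

Under $\mathbb E'$, the count $\ell_\rho$ is hypergeometric with mean $\nu=p'W\ge pw/2\ge66$. Its $j$th factorial moment is at most $\nu^j$. Hence

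$$\mathbb E'\ell_\rho^2\ge\nu^2,\qquad \mathbb E'\ell_\rho^4\le\nu^4+6\nu^3+7\nu^2+\nu\le2\nu^4.$$

Whenever $S_\rho>0$, activity gives $S_\rho\le\frac34pW\le\ell_\rho$ and $N_I\ge\frac34pN$. In particular $u_\rho^\tau\le2\ell_\rho/\nu$ always, so $\mathbb E'x_b^4\le96$. Since $\mathbb ES_\rho=pW\zeta$, we also have

$$\mathbb E'(\ell_\rho S_\rho)\ge\tfrac9{16}(pW)^2\zeta\ge\tfrac9{16}\nu^2\zeta.$$

Finally, $\operatorname{mean}_\tau(u_\rho^\tau)^2\ge(\ell_\rho^2+2\gamma\ell_\rho S_\rho)/\nu^2$. It follows that

$$\operatorname*{mean}_{\tau,v,h}\mathbb E'x_b^2\ge1+\tfrac98\gamma\zeta.$$

Insert the two moment estimates in the lower bound of (6), and substitute in (11). ∎

**PROOF OF THEOREM 2:** By (3), (5) and Lemmas 2–4,

$$\binom n2(Z^*-B_k)\ge U\Big(\frac{\gamma\zeta}8-16\gamma^2-\frac{100}{M^2}\Big)\ge10^{-18}U=\Omega(\varepsilon n^2).\tag{12}$$

Here and below, implied constants are absolute.

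Add 1 to every flow and 3 to every distance between distinct elements, and add $Mn$ to every linear cost. The distances now lie in $\{2,3,4\}$, so they form a metric. Divide flows and linear costs by $9M$. Pair costs then lie in $[0,1]$, and the error is still $\Omega(\varepsilon)$.

It remains to choose $d$ and $L$. Put $A=10^{-5}k/\sqrt\kappa$, so that $\varepsilon=10^{-5}dL/A$.

*Case 1: $10^{10}\le k\le n-n^{0.7}$.* Here $1\le A\le n^{0.65}$ and $n\sqrt\kappa/k\ge n^{0.35}$. Take

$$d=\lfloor\min(A,\ 0.01\log_2n)\rfloor,$$

and let $L$ be the largest power of two with $dL^2\le A$. Then $dA/4\le m\le dA$, and the last three conditions of (4) follow.

For the first condition, $m\le A^2\le\kappa$ if $k\le n/2$, and $m\le dn^{0.65}\le\kappa$ otherwise. Finally,

$$\varepsilon=\Omega\big(\sqrt{d/A}\big)=\Omega\big(\min\{1,\sqrt{(\ln n)/A}\}\big)=\Omega(g(n,k)).$$

*Case 2: $n-k<n^{0.7}$.* Take $d=1$, and let $L$ be the largest power of two with $L^2\le\min(\kappa,A)$. All conditions of (4) hold, and

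$$\varepsilon=\Omega\big(\min\{\kappa/k,\ \kappa^{1/4}/\sqrt k\}\big).$$

This is always $\Omega(g(n,k)/\sqrt{\ln n})$. If $\kappa\le n^{2/3}$, then $\kappa/k\le\sqrt2\,\kappa^{1/4}/\sqrt k$, so it is $\Omega(g(n,k))$.

*Case 3: $k<10^{10}$.* Use the problem built for tuple size $10^{10}$. Its error is $\Omega(1)$, and $B_k$ is nondecreasing in $k$. ∎

## VI. EXTENSIONS TO GRAPHS AND TO TREE SEARCH

To remove the linear costs, we hold the idle elements in place and let their interactions reproduce those costs. Fixed markers are a familiar device; see, for example, [6]. We fix them using the robust asymmetry of random graphs (compare [9]), and include the short proof.

**LEMMA 5:** The pairs $P\subseteq V_0$ can be given signs $\mu(P)$ with the following property. If a complete assignment $\pi$ has $\pi(i)\ne i$ for exactly $e$ idle plants, then at least $en/80$ idle pairs are *spoiled*, meaning that $\pi(P)$ is not an idle pair of sign $\mu(P)$.

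**PROOF:** Choose the signs independently at random. Fix the restriction of $\pi$ to $V_0$, with $e\ge1$. At least $e(|V_0|-2)/2$ idle pairs have $\pi(P)\ne P$. Their arrows $P\to\pi(P)$ form disjoint paths and cycles of length at least two. Delete one arrow from each cycle. At least $en/20$ arrows remain.

The corresponding pairs are spoiled independently, each with probability at least one half. Fewer than a quarter are spoiled with probability at most $\exp(-en/160)$. There are at most $n^{2e}$ restrictions to consider, and $\sum_{e\ge1}n^{2e}\exp(-en/160)<1$. ∎

**PROOF OF THEOREM 3:** As in Case 3, we may assume that $k$ exceeds a suitable constant. Start with the unscaled problem of Section III and the parameters of Case 1. Since $k\le n/2$, we have $L\le n^{1/4}$, so there are $O(n^{0.8})$ classes. Also $\varepsilon=\Omega(k^{-1/4})$.

*Factoring the linear costs.* Call a matrix *keyed* if its entries have the form

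$$\alpha(i)\,\beta(j)\,\mathbf 1[\operatorname{key}(i)=\operatorname{key}'(j)],\qquad|\alpha|\le M,\quad|\beta|\le1.$$

The matrix $c/n$ is the sum of five terms:

$$2-2\cdot\mathbf 1[\text{stay}]-2\cdot\mathbf 1[\text{transfer}]+\Big(\frac tn-2\Big)\mathbf 1[\text{step}]+\frac1d\sum_b\frac{mw\,\theta}{n}\,\xi_b(i)\xi_b(j)\,\mathbf 1[\text{relay stay}].$$

The first four are keyed, and the last is a mean of $d$ keyed matrices. Classes serve as keys except for steps. For steps, the plant's key is its next cell together with $\sigma\xi_q(i)$, and the location's key is its cell together with $\xi_q(j)$.

Index the keys by columns of a Hadamard matrix of order $n_1=O(n^{0.8})$. The indicator that two keys agree is the mean product of their columns. Thus $c/n$ is a mean of $5dn_1=o(n)$ products $\alpha(i)\beta(j)$, with $|\alpha|\le5M$ and $|\beta|\le1$.

Give each product to the same number of idle elements, using at least $n/8$ elements in all. Give zero to the rest. After rescaling,

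$$c(i,j)=\sum_{z\in V_0}\alpha(i,z)\beta(j,z),\qquad|\alpha|\le40M,\quad|\beta|\le1.$$

*Removing the linear costs.* Set all linear costs to zero, and keep flows and distances between non-idle elements. For non-idle $i$ and idle $z$, put $f(i,z)=\alpha(i,z)$ and $\delta(i,z)=\beta(i,z)$. On idle pairs, put $f=-\Lambda\mu$ and $\delta=2\mu$, where $\Lambda=10^5M$.

An unspoiled idle pair costs $-2\Lambda$, and a spoiled one costs at least $-\Lambda$. Every other pair of plants costs at most $80M$ in absolute value.

Suppose a complete assignment displaces $e$ idle plants. We can return all of them to their own locations by changing at most $2e$ moves. By Lemma 5, this saves at least $\Lambda en/80$ on idle pairs. It loses at most $320Men$ elsewhere. Some optimal assignment therefore fixes $V_0$ pointwise. Its total cost is its cost in the original problem minus $2\Lambda\binom{|V_0|}2$, so Lemma 2 applies with this shift.

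Now take the random assignment of Lemma 4. Idle pairs contribute exactly $-2\Lambda\binom{|V_0|}2$ to $\mathbb E\widehat Z$. Given the counts, the set $I\cap V_0$ is uniform and independent of the non-idle moves. In conditional expectation, the pairs with one idle plant therefore reproduce the linear term of (7), multiplied by

$$\frac{|I\cap V_0|}{p'|V_0|}.$$

This factor differs from 1 by $O(k^{-1/2})$ in mean absolute value. The linear term is at most $Mn^2$ in absolute value. By (12), the new problem has error $\Omega(\varepsilon)-O(k^{-1/2})=\Omega(\varepsilon)$.

*Rounding.* Shift and scale flows and distances into $[0,1]$, losing a constant factor. For each unordered pair, replace its flow and its distance by independent 0–1 variables with the same means. By (3), the expected new value of $B_k$ is at most the old one.

The cost of a fixed complete assignment is now a sum of $\binom n2$ independent 0–1 terms. Apply Hoeffding's inequality to the $n!$ assignments. The expected new value of $Z^*$ is at least the old one minus $O(\sqrt{(\ln n)/n})$. Since $\varepsilon=\Omega(n^{-1/4})$, some outcome has error $\Omega(\varepsilon)=\Omega(g(n,k))$. ∎

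Theorem 3 can be read as a statement about graphs. Let $G$ consist of the pairs of flow 1, and let $G'$ consist of the pairs of distance 0. The indicator of a mismatch is $2f\delta-f-\delta+1$. Match the $k$-vertex induced subgraphs of $G$ one-to-one with those of $G'$ so as to minimize their mean normalized edit distance. For $n\ge n_0$ and $2\le k\le n/2$, this mean can underestimate the normalized edit distance of $G$ and $G'$ by order $g(n,k)$. By Theorem 1, it never does worse.

The error also persists below the root of a search tree. At a node where some moves are committed, compute the $k$-tuple bound using only $k$-assignments that do not conflict with those moves, as is done for pairs in [13].

**COROLLARY:** Let $n\ge n_0$ and $2\le k\le n/2$. For the problem of Theorem 3, the bound is below $Z^*$ at every node with fewer than $c_0\,n\,g(n,k)/8$ committed moves and no other restrictions. The bound cannot discard any such node, even if an optimal solution is already known.

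**PROOF:** Let $\pi$ be the committed assignment, on a plant set $T$. Let $\varphi$ be optimal in (3), with sets $I$ and $J$. Independently, let $T'$ be the intersection of $T$ with a uniform $k$-set.

Enlarge or reduce $I\setminus T$ uniformly at random to $k-|T'|$ plants outside $T$, and adjoin $T'$. Treat $J\setminus\pi(T)$ in the same way, and adjoin $\pi(T')$. Both resulting sets are uniform. Use $\pi$ on $T'$, retain the surviving moves of $\varphi$ outside $T$ and $\pi(T)$, and match the rest arbitrarily.

At most $|I\cap T|+|J\cap\pi(T)|+2|T'|$ moves of $\varphi$ are lost, and this quantity has expectation $4k|T|/n$. Each lost move changes $Z$ by at most $2/k$. The bound at the node is therefore at most $B_k+8|T|/n<Z^*$. ∎

## VII. CONCLUDING REMARKS

Passing from pairs to triplets, or to tuples of any size up to $\ln^2n$, leaves a worst-case error of constant order for large $n$. From there to $k=n/2$, the error decreases only as the fourth root of $k$. It has order $(n-k)/n$ once $n-k\le n^{2/3}$. In that last range, the worst-case guarantee has the same order as that given by the smallest entry of the tuple matrix alone.

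The constants in our examples are very small, and the results do not predict performance on problems of practical size. Two questions remain. One is the exact logarithmic factor when $n^{2/3}<n-k<n^{0.7}$. The other is whether 0–1 flows and distances attain the general worst case when $k$ is close to $n$.
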